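# Risk premia with many assets: weak factors, unrestricted error covariance, and a hedged two-pass procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies risk premia in linear factor pricing models when some observed factors are weak and the covariance matrix of the errors is unrestricted. The four-split estimator of Anatolyev and Mikusheva (2022) requires the errors to consist of a known, small number of strong missing factors and weakly dependent noise. We remove this structure. The errors may have any spectrum and may be serially dependent, and the number of assets may exceed the number of periods by any amount. We build a few portfolios from part of the sample, hedge them with portfolios whose weights are regression residuals, and price them on the rest of the sample. The estimator is consistent, and its Wald statistic is asymptotically chi-squared, as soon as one index of factor strength diverges. A lower bound for the one-factor gaussian model shows that, for every covariance matrix, neither this condition nor the rate can be improved in the minimax sense, even if the matrix is known. A second bound limits how much cross-sectional dependence any method can remove.

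**Key words:** risk premia, weak factors, cross-sectional dependence, sample splitting, minimax rates.

**JEL classification codes:** C13, C33, C58, G12.

## 1 Introduction

Risk premia in linear factor pricing models are usually estimated by the two-pass procedure of Fama and MacBeth (1973) and Shanken (1992). Two features of return data undermine it. Many proposed factors have betas no larger than their sampling errors (Kan and Zhang, 1999; Kleibergen, 2009). In addition, the residuals are strongly correlated across assets (Kleibergen and Zhan, 2015).

Anatolyev and Mikusheva (2022), henceforth AM, treat both features in a large cross-section. Their Theorems 2 and 3 (numbered as in the arXiv version) show that a four-split instrumental variables estimator is consistent and supports Wald inference. These theorems rest on a specific description of the errors. The missing factors are strong, and their number is known and at most the number of observed factors. The remaining noise is serially independent and weakly dependent across assets. The weak betas are of exact order $T^{-1/2}$, where $T$ is the number of periods.

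We show that this description is unnecessary. Let $\Sigma$ be the error covariance matrix of the $N$ assets, with eigenvalues $\sigma_1\ge\dots\ge\sigma_N$, and let $\beta$ be the matrix of betas. Up to constants, our index of strength is $\theta/\sqrt{\min\{N,T\}}$, where

$$
\theta=T\,\mathrm{mineig}\big(\beta'(\Sigma+\kappa I)^{-1}\beta\big),\qquad \kappa^2=\frac1T\sum_{j>cT}\sigma_j^2 .
$$

Our estimator uses neither $\kappa$ nor a number of missing factors. If the index diverges, the estimator is consistent and Wald inference is valid. If the index stays bounded, no estimator is uniformly consistent, even one that knows $\Sigma$.

Three special cases show the gain. In the AM setting we recover the AM rates. The AM rate for weak factors survives when all that is assumed of $\Sigma$ is a bounded average variance, provided that the betas are not concentrated on its leading eigenvectors. Finally, there may be a number of missing factors proportional to $T$, of any strengths, while the betas need only be of larger order than $T^{-1/2}N^{-1/4}$.

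Later work relaxes parts of the AM setting but keeps a model for the dependence. Kong (2023) develops a four-pass estimator for comparable $N$ and $T$, with strong missing factors and serially independent noise of bounded spectrum. Pesaran and Smith (2024) allow semi-strong observed factors and pricing errors, but only weak missing factors. Kleibergen and Zhan (2025) study the continuous updating estimator in short panels with an unknown number of unobserved factors. Giglio and Xiu (2021) and Giglio, Xiu and Zhang (2025) work with finitely many latent factors, which may be priced. The tests of Kleibergen (2009) and Kleibergen, Kong and Zhan (2023) leave $\Sigma$ unrestricted, but they invert its sample analogue and so need $N<T$. We know of no earlier result on risk premia that combines weak factors, unrestricted $\Sigma$ and unrestricted $N/T$. Like AM, and unlike several of these papers, we assume that the pricing model is correctly specified.

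Several ingredients come from elsewhere. Split-sample instruments are due to Angrist and Krueger (1995) and Dufour and Jasiak (2001), and AM had the idea of using noise from one sub-sample as a proxy for missing loadings. Daniel, Mota, Rottke and Santos (2020) hedge unpriced risk out of factor portfolios. Our hedge is related to randomized range finding and Nyström preconditioning (Halko, Martinsson and Tropp, 2011; Frangella, Tropp and Udell, 2023). Its analysis uses the small-ball method of Koltchinskii and Mendelson (2015). Square-root thresholds are familiar from the theory of many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022).

Section 2 formulates the problem and Section 3 states the assumptions. Section 4 gives the lower bounds. Section 5 introduces the estimator and Section 6 treats inference. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|w\|_A^2=w'Aw$, and $\preceq$ for the positive semidefinite order. The relation $a\asymp b$ means that $a/b$ is bounded away from zero and infinity.

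## 2 Formulation of the problem

We observe $N$ excess returns $r_t$ and $k$ factors $F_t$ for $t=1,\dots,T$, where

$$
r_t=\beta\lambda+\beta(F_t-EF_t)+\varepsilon_t,\qquad E\varepsilon_t=0,\qquad E\varepsilon_tF_t'=0. \tag{1}
$$

Put $x_t=(1,F_t')'$ and $\phi=\lambda-EF_t$, so that the regression of $r_t$ on $x_t$ has intercept $\beta\phi$. With $\bar F$ the sample mean of the factors, the ex-post risk premium is $\tilde\lambda=\phi+\bar F$.

**The four-split benchmark.** AM assume that $\varepsilon_t=\mu v_t+e_t$, where $v_t$ has known dimension $k_v\le k$. They partition $\beta=(\beta_1,\beta_2)$ into strong and weak columns and require

$$
N^{-1}(\beta_1,\sqrt T\beta_2,\mu)'(\beta_1,\sqrt T\beta_2,\mu)\to\Gamma,\qquad \Gamma\text{ positive definite}. \tag{2}
$$

Their estimator is within $O_p((NT)^{-1/2})$ of $\tilde\lambda_1$ and within $O_p(N^{-1/2})$ of $\tilde\lambda_2$. The following situations fall outside their theory.

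**Example 1.** Each industry, country and supply chain contributes a missing factor. There are many such factors, and they range from pervasive to barely detectable. □

**Example 2.** The spectrum is $\sigma_j=Nj^{-a}$ with $a>1$. The average variance is bounded, but removing any fixed number of factors leaves an eigenvalue of order $N$. □

## 3 Setup and assumptions

### 3.1 Model and sample split

Limits are taken as $T\to\infty$ with $k$ fixed. The number of assets and the distribution of the data may depend on $T$ in any way. The constant $K\ge1$ and the sequence $b(\cdot)$ below do not depend on $T$. The matrix $\Sigma=T^{-1}\sum_tE\varepsilon_t\varepsilon_t'$ is positive definite and otherwise arbitrary.

Select blocks of $L$ consecutive dates, separated by at least $g$ unused dates. Assign the blocks, without looking at the data, to four sub-samples $T_1,\dots,T_4$ with $n_1,\dots,n_4$ dates. Write $m=n_1$ and $\bar m=\min\{N,m\}$.

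**Assumption FACTORS.** $F_t$ is stationary, $E\|F_t\|^4\le K$, $\Sigma_F=\mathrm{var}(F_t)\succeq I/K$, $E\|\bar F-EF_t\|^2\le K/T$, and $\|\lambda\|\le K$.

**Assumption ERRORS.**

(i) The absolute regularity ($\beta$-mixing) coefficients of $(F_t,\varepsilon_t)$ are at most $b(h)$, where $b(h)\downarrow0$.

(ii) For all $w\in\mathbb R^N$, dates $t$ and blocks $\mathcal B$,
$$E(w'\varepsilon_t)^2\le K\|w\|_\Sigma^2,\qquad E\Big\|\sum_{t\in\mathcal B}x_t\,w'\varepsilon_t\Big\|^2\le KL\|w\|_\Sigma^2 .$$

(iii) For each $j$ and all $(w,a)$ with $\|w\|_\Sigma^2+\|a\|^2=1$,
$$\frac1{n_j}\sum_{t\in T_j}E\min\{(w'\varepsilon_t-a'x_t)^2,1\}\ge\frac1K .$$

**Assumption SPLIT.** $n_2,n_3,n_4\ge T/K$, $m/L\to\infty$, $(T/L)\,b(g+1)\to0$, and $m\le c_0n_2$. Here $c_0\in(0,1]$ is the constant of Lemma 2 in the Appendix, which depends only on $K$, $k$ and $b(\cdot)$.

For $\kappa\ge0$, put $\Sigma_\kappa=\Sigma+\kappa I$ and

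$$
\Theta=T\beta'\Sigma_\kappa^{-1}\beta,\qquad \theta=\mathrm{mineig}(\Theta),\qquad d(\kappa)=\sum_{j=1}^N\frac{\sigma_j^2}{(\sigma_j+\kappa)^2}.
$$

Let $\varrho$ be the smallest nonnegative number with $T\beta'\Sigma_\kappa^{-1}\Sigma\Sigma_\kappa^{-1}\beta\preceq\varrho\,\Theta$. Then $\varrho\le\bar\varrho=\sigma_1/(\sigma_1+\kappa)\le1$. The smallest value of $\kappa$ that our results allow is

$$
\kappa_m=\Big(\frac1m\sum_{j>c_0m}\sigma_j^2\Big)^{1/2}.
$$

We show in the Appendix that, for every $\Sigma$,

$$
c_0\bar m/4\le d(\kappa_m)\le2\bar m. \tag{3}
$$

### 3.2 Discussion of the assumptions

Assumption ERRORS is unchanged when $\varepsilon_t$ is multiplied by an invertible matrix, so it does not restrict $\Sigma$. It involves only second moments of $\varepsilon_t$ and $x_t\varepsilon_t'$, and it does not require exogeneity of the factors beyond (1). Part (iii) says that the residual return of a portfolio is not nearly always tiny relative to its standard deviation.

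With serially independent data one may take $L=1$ and $g=0$. Any choice $m=o(T)$ eventually satisfies $m\le c_0n_2$, so it needs no knowledge of $c_0$. Taking $m$ to be a small multiple of $T$ gives the smallest $\kappa_m$.

**Assumption ERRORS\*.** ERRORS(i) holds with $b(h)=Kh^{-a}$ for some $a>4$. Also $E\|F_t\|^8\le K$, $E(w'\varepsilon_t)^4\le K\|w\|_\Sigma^4$ for all $w$ and $t$, and $n_j^{-1}\sum_{t\in T_j}E\varepsilon_t\varepsilon_t'\succeq\Sigma/K$ for each $j$.

**Lemma 1.** *Let FACTORS hold. Then ERRORS holds, with a larger $K$, in each of the following cases.*

*(a) ERRORS\* holds.*

*(b) $\varepsilon_t=\mu v_t+e_t+\eta_t$ with $\mu$ arbitrary. Here $Ev_tx_t'=0$, and $(F_t,v_t)$ satisfies ERRORS\* with $v_t$ in place of $\varepsilon_t$. The $e_t$ are i.i.d. with mean zero and $Ee_te_t'\preceq KI$, and the $\eta_t$ are i.i.d. $N(0,I)$. The processes $(F,v)$, $e$ and $\eta$ are independent.*

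Case (a) admits moving-average errors and volatility driven by the factors. If the sub-samples are interleaved, it also admits a mid-sample break in the missing loadings. Case (b) corresponds to the primitive assumptions of AM. It imposes nothing on the shape of the distribution of $e_t$, and the researcher can add the noise $\eta_t$ to the returns herself.

Our assumptions do not contain all of AM's high-level ones. In particular, we need mixing uniformly in $N$. This holds when the errors are generated from a mixing state variable and finitely many lags of independent shocks.

## 4 Limits on every procedure

In this section $k=1$, the $F_t$ are i.i.d. gaussian with unit variance, and the $\varepsilon_t$ are i.i.d. $N(0,\Sigma)$ and independent of the factors. Also $|\lambda|\le1$ and $|EF_t|\le1$. All such models satisfy FACTORS and ERRORS\* with a common $K$. We say that a class $\mathcal P$ of these models *has error at least $\delta$* if every estimator $\check\lambda$ satisfies

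$$\sup_{P\in\mathcal P}P\big(|\check\lambda-\lambda|\ge\min\{1,\delta\}\big)\ge1/4 .$$

**Theorem 1.** *(a) Fix $N$, $T$, $\Sigma$, $\kappa\ge0$ and $\theta>0$. The class of models with this $\Sigma$ and with $T\beta'\Sigma_\kappa^{-1}\beta=\theta$ has error at least*

$$
\frac19\max\Big\{\frac1{\sqrt T},\ \sqrt{\frac{\bar\varrho}{\theta}},\ \frac{\sqrt{d(\kappa)}}{\theta}\Big\}.
$$

*(b) Fix $T\ge6$, numbers $s_1\ge\dots\ge s_N\ge2\epsilon>0$, and $\vartheta>0$. The class of models with $EF_t=0$, $\sigma_j\le s_j$ for all $j$, $\Sigma\beta=\epsilon\beta$ and $T\|\beta\|^2=\vartheta$ has error at least*

$$
\frac1{23\,\vartheta}\Big(\sum_{j>2T}s_j^2\Big)^{1/2}.
$$

By (3), part (a) with $\kappa=\kappa_m$ shows that uniform consistency requires $\theta/\sqrt{\bar m}\to\infty$. This holds separately for each $\Sigma$, and the estimator may know $\Sigma$.

Part (b) measures the cost of not knowing $\Sigma$. When $\epsilon$ is small, the portfolio with weights $\beta$ is almost free of residual risk. Nevertheless, the eigenvalues beyond the first $2T$ limit the accuracy of every estimator through their sum of squares. In particular, $4T$ missing factors of unrestricted size rule out consistency even for a strong observed factor.

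## 5 Hedged sample-split estimator of the risk premia

### 5.1 Idea of the construction

Equation (1) holds for any portfolios chosen independently of the data on which they are priced. It therefore suffices to find a few portfolios whose factor exposure is large relative to their residual risk. If $\Sigma$ were known, one could use the weights $\Sigma_\kappa^{-1}\hat\beta$. A sample covariance matrix is a poor substitute when $N\gg T$. For $\Sigma=I$ its nonzero eigenvalues are of order $N/T$, whereas we want to reach $\kappa\asymp\sqrt{N/T}$.

Instead we use residual cross-sections as portfolio weights. These *basis portfolios* load most heavily on the directions in which the errors have high variance, however many there are.

Two cases can arise. If the basis portfolios carry much exposure to the factors, their generalized least squares combination is a good portfolio. If they carry little, then hedging the portfolio $\hat\beta$ with them removes its common risk and leaves most of its exposure. We keep both candidates.

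### 5.2 Algorithm

In each sub-sample, regress $r_t$ on $x_t$. Let $S_j$ be the residual covariance matrix in $T_j$, with divisor $n_j$.

1. Let the columns of $X$ be a basis for the span of the residual vectors from $T_1$.
2. Compute $W=X(X'S_2X)^{-1}X'$ and $H=I-WS_2$.
3. Let $\hat\beta$ be the slope estimate from $T_3$. Let the columns of $Z$ be a basis for the column span of $(W\hat\beta,H\hat\beta)$, and let $p\le2k$ be its dimension.
4. On $T_4$, regress $Z'r_t$ on $x_t$. Denote the intercept by $\hat a$, the slopes by $\hat B$, the residuals by $\hat u_t$, and their covariance matrix by $\hat\Psi=Z'S_4Z$.
5. Compute
$$
\hat G=(\hat B'\hat\Psi^{-1}\hat B)^{-1}\hat B'\hat\Psi^{-1},\qquad \hat\phi=\hat G\hat a,\qquad \hat\lambda=\hat\phi+\bar F .
$$

The result does not depend on the choice of bases. Under the conditions below, the inverses exist with probability approaching one. Otherwise use generalized inverses.

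### 5.3 Consistency and rate optimality

**Theorem 2.** *Let (1) and Assumptions FACTORS, ERRORS and SPLIT hold. Let $\kappa\ge\kappa_m$ be any sequence for which*

$$
\theta/\sqrt{\bar m}\to\infty. \tag{4}
$$

*Then*

$$
(\hat\lambda-\tilde\lambda)'\Theta(\hat\lambda-\tilde\lambda)=O_p\Big(\varrho+\frac{\bar m}{\theta}\Big),
\qquad
\|\hat\lambda-\lambda\|=O_p\Big(\frac1{\sqrt T}+\sqrt{\frac\varrho\theta}+\frac{\sqrt{\bar m}}{\theta}\Big).
$$

The theorem holds along every sequence of models, and hence uniformly. Take $\kappa=\kappa_m$. By (3) and $\varrho\le\bar\varrho$, the second bound matches Theorem 1(a) term by term, for every $\Sigma$.

The definition of $\kappa_m$ also has the right form. In the class of Theorem 1(b), with $\epsilon$ negligible, Theorem 2 bounds the error of $\hat\phi$ by $\vartheta^{-1}(\sum_{j>c_0m}s_j^2)^{1/2}$ whenever this quantity tends to zero. For $m\asymp T$, the upper and lower bounds differ only in the multiple of $T$ at which the sum starts.

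Each corollary below maintains (1), FACTORS, ERRORS and SPLIT. Its hypotheses imply (4) for a suitable $\kappa$.

**Corollary 1 (the four-split setting).** *Let $N\to\infty$, let (2) hold with $k_v$ fixed, and let $\Sigma=\mu\mu'+\Sigma_e$ with $0\preceq\Sigma_e\preceq KI$. Then*

$$
\sqrt T(\hat\lambda_1-\lambda_1)=\sqrt T(\tilde\lambda_1-\lambda_1)+O_p(N^{-1/2}),\qquad \hat\lambda_2-\tilde\lambda_2=O_p(N^{-1/2}).
$$

These are the rates in AM's Theorem 2, but $k_v$ need not be known and may exceed $k$.

**Corollary 2 (no factor structure).** *Let $N\to\infty$, $m\asymp T$ and $\mathrm{tr}\,\Sigma\le KN$. Let $P_q$ project onto $q$ leading eigenvectors of $\Sigma$. Suppose that $T\beta'(I-P_q)\beta\succeq(N/K)I$ for some $q\ge\min\{N,T\}/K$. Then*

$$\sqrt{\min\{N,T\}}\,(\hat\lambda-\lambda)=O_p(1).$$

This corollary covers Example 2, and its condition on $\beta$ is generic. Suppose that the rows of $\sqrt T\beta$ are drawn independently from a fixed distribution with finite fourth moments and nonsingular variance. By Chebyshev's inequality, the condition then holds with probability approaching one for $q=\lfloor\min\{N,T\}/2\rfloor$ and large $K$, whatever $\Sigma$ is.

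**Corollary 3 (many missing factors, weaker observed factors).** *Let $m\asymp T$ and $\Sigma\preceq\mu\mu'+KI$, where $\mu$ is any matrix of rank at most $c_0m$. Let $P_\mu$ project onto its columns, and put $\vartheta=T\,\mathrm{mineig}(\beta'(I-P_\mu)\beta)$. If $\vartheta/\sqrt N\to\infty$, then*

$$\|\hat\lambda-\lambda\|=O_p\big(T^{-1/2}+\vartheta^{-1/2}+\sqrt N/\vartheta\big).$$

This corollary covers Example 1. Condition (2) requires $\vartheta$ to be at least of order $N$, whereas here any order above $\sqrt N$ suffices. By Theorem 1(a) with $\Sigma=I$ and $\kappa=0$, the rate could not be improved if there were no missing factors at all.

## 6 Inference procedures using the hedged estimator

Inference needs slightly more than two moments and a nonsingular long-run variance. For a block $\mathcal B$, let $Y_{\mathcal B}(w)=L^{-1/2}\sum_{t\in\mathcal B}\big((F_t-EF_t)',\ x_t'\,w'\varepsilon_t\big)'$.

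**Assumption MOMENTS.** For a fixed $\delta\in(0,2]$ and all $w$ with $\|w\|_\Sigma=1$:

(i) $E|w'\varepsilon_t|^{2+\delta}\le K$ and $E\|Y_{\mathcal B}(w)\|^{2+\delta}\le K$ for all $t$ and $\mathcal B$;

(ii) the average of $EY_{\mathcal B}(w)Y_{\mathcal B}(w)'$ over the blocks of $T_4$ is at least $I/K$.

The proof of Lemma 1 shows that ERRORS\* implies part (i). Part (ii) holds, for example, for i.i.d. data with errors independent of the factors. Neither part restricts $\Sigma$.

Let $\bar F_4$ and $\hat\Sigma_F$ be the sample mean and variance of the factors on $T_4$. For $l\in\mathbb R^k$, define

$$
\hat y_{\mathcal B}(l)=\frac1{\sqrt{n_4}}\sum_{t\in\mathcal B}
\begin{pmatrix}F_t-\bar F_4\\ \hat u_t\{1-(F_t-\bar F_4)'\hat\Sigma_F^{-1}l\}\end{pmatrix},
\qquad
\hat\Omega(l)=\sum_{\mathcal B\subset T_4}\hat y_{\mathcal B}(l)\hat y_{\mathcal B}(l)' .
$$

Put $\hat\lambda^\circ=\hat\phi+\bar F_4$ and

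$$
\hat V=n_4^{-1}(I,\hat G)\hat\Omega(\hat\lambda)(I,\hat G)',\qquad
\tilde V=n_4^{-1}(0,\hat G)\hat\Omega(\hat\lambda)(0,\hat G)' .
$$

With $\hat e(l)=\hat a+\hat B(\bar F_4-l)$, the Anderson–Rubin statistic for our portfolios, in the manner of Kleibergen (2009), is

$$
AR(l)=n_4\,\hat e(l)'\big[(\hat B,I)\hat\Omega(l)(\hat B,I)'\big]^{-1}\hat e(l).
$$

**Theorem 3.** *Let (1) and Assumptions FACTORS, ERRORS, SPLIT and MOMENTS hold.*

*(a) Suppose that (4) holds for some $\kappa\ge\kappa_m$. For any nonrandom $s\times k$ matrix $A$ of rank $s$,*

$$
(\hat\lambda^\circ-\lambda)'A'(A\hat VA')^{-1}A(\hat\lambda^\circ-\lambda)\Rightarrow\chi^2_s ,
$$

*and for $s=1$ the $t$-ratio converges to $N(0,1)$. The same is true with $\hat\lambda-\tilde\lambda$ and $\tilde V$ in place of $\hat\lambda^\circ-\lambda$ and $\hat V$.*

*(b) Reject the value $l$ when $p\ge1$ and $AR(l)$ exceeds the $1-\alpha$ quantile of $\chi_p^2$. With no condition on $\beta$, this test has asymptotic size at most $\alpha$.*

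AM verify their variance estimator when the idiosyncratic covariance matrix is asymptotically diagonal, or when it contains weak factors whose loadings are asymptotically orthogonal to all other loadings. Theorem 3 needs no such restriction, because its standard errors average over time and not over assets. For traded factors $\tilde\lambda=\bar F$, so the second statement in (a) gives a specification test.

**Remark.** Our optimality statements concern rates. Splitting the sample costs constant factors, and we have not optimized $c_0$ or studied finite-sample performance. Part (a) uses $\bar F_4$ because $Z$ may depend on the factor means in the other sub-samples. The fraction $n_4/T$ can be any constant below one. For the strong factors of Corollary 1, $\hat\lambda_1$ is asymptotically equivalent to $\tilde\lambda_1$, so nothing is lost there.

## References

Anatolyev, S. and Mikusheva, A. (2022): "Factor Models with Many Assets: Strong Factors, Weak Factors, and the Two-Pass Procedure," *Journal of Econometrics*, 229, 103–126; arXiv:1807.04094.

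Angrist, J.D. and Krueger, A.B. (1995): "Split-Sample Instrumental Variables Estimates of the Return to Schooling," *Journal of Business & Economic Statistics*, 13, 225–235.

Boucheron, S., Lugosi, G. and Massart, P. (2013): *Concentration Inequalities*, Oxford University Press.

Chao, J.C. and Swanson, N.R. (2005): "Consistent Estimation with a Large Number of Weak Instruments," *Econometrica*, 73, 1673–1692.

Daniel, K., Mota, L., Rottke, S. and Santos, T. (2020): "The Cross-Section of Risk and Returns," *Review of Financial Studies*, 33, 1927–1979.

Dufour, J.M. and Jasiak, J. (2001): "Finite Sample Limited Information Inference Methods for Structural Equations and Models with Generated Regressors," *International Economic Review*, 42, 815–844.

Fama, E.F. and MacBeth, J. (1973): "Risk, Return and Equilibrium: Empirical Tests," *Journal of Political Economy*, 81, 607–636.

Frangella, Z., Tropp, J.A. and Udell, M. (2023): "Randomized Nyström Preconditioning," *SIAM Journal on Matrix Analysis and Applications*, 44, 718–752.

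Giglio, S. and Xiu, D. (2021): "Asset Pricing with Omitted Factors," *Journal of Political Economy*, 129, 1947–1990.

Giglio, S., Xiu, D. and Zhang, D. (2025): "Test Assets and Weak Factors," *Journal of Finance*, 80, 259–319.

Halko, N., Martinsson, P.G. and Tropp, J.A. (2011): "Finding Structure with Randomness," *SIAM Review*, 53, 217–288.

Kan, R. and Zhang, C. (1999): "Two-Pass Tests of Asset Pricing Models with Useless Factors," *Journal of Finance*, 54, 203–235.

Kleibergen, F. (2009): "Tests of Risk Premia in Linear Factor Models," *Journal of Econometrics*, 149, 149–173.

Kleibergen, F., Kong, L. and Zhan, Z. (2023): "Identification Robust Testing of Risk Premia in Finite Samples," *Journal of Financial Econometrics*, 21, 263–297.

Kleibergen, F. and Zhan, Z. (2015): "Unexplained Factors and Their Effects on Second Pass R-squared's," *Journal of Econometrics*, 189, 101–116.

Kleibergen, F. and Zhan, Z. (2025): "Risk Premia from the Cross-Section of Individual Assets," *Journal of Econometrics*, 252, 106108.

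Koltchinskii, V. and Mendelson, S. (2015): "Bounding the Smallest Singular Value of a Random Matrix without Concentration," *International Mathematics Research Notices*, 2015(23), 12991–13008.

Kong, L. (2023): "Weak (Proxy) Factors Robust Hansen-Jagannathan Distance for Linear Asset Pricing Models," arXiv:2307.14499.

Mikusheva, A. and Sun, L. (2022): "Inference with Many Weak Instruments," *Review of Economic Studies*, 89, 2663–2686.

Pesaran, M.H. and Smith, R.P. (2024): "Identifying and Exploiting Alpha in Linear Asset Pricing Models with Strong, Semi-Strong, and Latent Factors," arXiv:2405.02217.

Rio, E. (2017): *Asymptotic Theory of Weakly Dependent Random Processes*, Springer.

von Rosen, D. (1988): "Moments for the Inverted Wishart Distribution," *Scandinavian Journal of Statistics*, 15, 97–109.

Shanken, J. (1992): "On the Estimation of Beta-Pricing Models," *Review of Financial Studies*, 5, 1–33.

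Shao, Q.M. and Yu, H. (1996): "Weak Convergence for Weighted Empirical Processes of Dependent Sequences," *Annals of Probability*, 24, 2098–2127.

Stam, A.J. (1959): "Some Inequalities Satisfied by the Quantities of Information of Fisher and Shannon," *Information and Control*, 2, 101–112.

## Appendix A: proofs

Throughout, $C$ is a finite constant that does not depend on $T$ and may change from line to line.

**Proof of Lemma 1.** Write $\zeta_t=w'\varepsilon_t-a'x_t$ and $\psi(x)=\min\{x^2,1\}$.

(a) By Hölder's inequality, $x_t\,w'\varepsilon_t$ has $L^{8/3}$ norm at most $C\|w\|_\Sigma$. We use Theorem 4.1 of Shao and Yu (1996). For centered variables $\xi_t$ with strong mixing coefficients $O(h^{-a})$, it gives

$$E\Big|\sum_{t\le L}\xi_t\Big|^{u}\le CL^{u/2}\max_t\|\xi_t\|_{L^r}^{u}\quad\text{if }2<u<r\text{ and }a\ge\frac{ur}{2(r-u)} .$$

Taking $r=8/3$ and $u=8a/(3a+4)$ gives ERRORS(ii) and MOMENTS(i).

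Since $E\varepsilon_tx_t'=0$, the average of $E\zeta_t^2$ over $T_j$ is at least $1/C$. Also $E\zeta_t^4\le C$. Now ERRORS(iii) follows from $\psi(x)\ge x^2/M-x^4/M^2$ for a large constant $M\ge1$.

(b) Adjoining independent i.i.d. sequences does not change the mixing coefficients, which gives (i). Part (ii) holds for each of the three components.

For (iii), fix a small $\epsilon>0$. If $\|w\|\ge\epsilon$, condition on everything except $\eta_t$. Shifting a centered gaussian variable makes its absolute value stochastically larger, so $E\psi(\zeta_t)\ge E\psi(\epsilon\,N(0,1))$.

If $\|w\|<\epsilon$, then $w'(e_t+\eta_t)$ has variance at most $(K+1)\epsilon^2$. For small $\epsilon$, part (a) applied to $(F_t,v_t)$ bounds the average of $E\psi(w'\mu v_t-a'x_t)$ below by a constant that does not depend on $\epsilon$. Since $\psi$ is 2-Lipschitz, adding $w'(e_t+\eta_t)$ changes this average by at most $C\epsilon$. □

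**Proof of (3).** If $N\le c_0m$, then $\kappa_m=0$ and $d(\kappa_m)=N=\bar m$. Otherwise put $q=\lfloor c_0m\rfloor$. Every term of $d(\kappa_m)$ is at most one, and the terms with $j>q$ sum to at most $m$. This gives the upper bound. If $\sigma_{q+1}\ge\kappa_m$, the first $q+1$ terms are each at least $1/4$. If not, the terms with $j>q$ sum to at least $m/4$. □

**Proof of Theorem 1.** Let $f_\lambda$, $|\lambda|\le1$, be densities with $\sqrt{f_\lambda}$ continuously differentiable in $\lambda$ and with Fisher information at most $\mathcal I$. By the Cauchy–Schwarz inequality, $\int(\sqrt{f_\delta}-\sqrt{f_{-\delta}})^2\le\delta^2\mathcal I$. For $\delta\le\min\{1,1/(2\sqrt{\mathcal I})\}$, the total variation distance between $f_\delta$ and $f_{-\delta}$ is therefore at most $1/2$. Under one of them, any possibly randomized estimator errs by at least $\delta$ with probability at least $1/4$.

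It thus suffices to bound $\mathcal I$ for a family of mixtures over the class, or for an experiment from which such a family can be simulated. Below, $\iota$ is the $T$-vector of ones and $f=(F_1,\dots,F_T)'+\lambda\iota$. When $EF_t=0$, we have $E\|f\|^2\le2T$.

(a) Fixing $\beta$ and setting $EF_t=\lambda$ gives $\mathcal I=T$. Setting $EF_t=0$ and fixing $\beta$ along the first eigenvector gives $\mathcal I=\theta/\bar\varrho$.

For the third term, set $EF_t=0$ and work in the eigenbasis of $\Sigma$. Let

$$\tau_j=\frac{\theta}{d(\kappa)}\frac{\sigma_j}{\sigma_j+\kappa},\qquad \beta_j=\pm\sqrt{\sigma_j\tau_j/T},$$

with independent fair signs. Every such $\beta$ satisfies $T\beta'\Sigma_\kappa^{-1}\beta=\theta$. Given the factors, the standardized return series are independent across $j$. The $j$th is distributed as $y=\pm u+N(0,I_T)$, where $u=\sqrt{\tau_j/T}\,f$ has derivative $h=\sqrt{\tau_j/T}\,\iota$ in $\lambda$.

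The score is $h'y\tanh(u'y)-h'u$. If $\|u\|\le1$, every unit linear form in $y$ has fourth moment at most $10$. The variance of the score is then at most $E(h'y)^2(u'y)^2\le10\|h\|^2\|u\|^2$. If $\|u\|>1$, revealing the sign bounds the information by $\|h\|^2$, so the same bound holds. Hence $\mathcal I\le20\sum_j\tau_j^2=20\theta^2/d(\kappa)$.

(b) We may assume $N>2T$. Put $\omega^2=\sum_{j>2T}s_j^2$. For $1\le l\le\lfloor(N-1)/(2T)\rfloor$, let $\tau_l=s_{2Tl}/2$. Then $\bar\tau=\sum_l\tau_l^2\ge\omega^2/(8T)$.

Let $\Sigma_0$ have each $\tau_l$ as an eigenvalue $2T$ times, with all other eigenvalues zero. Take $\beta_0$ in its null space with $T\|\beta_0\|^2=\vartheta$. For a uniformly distributed orthogonal matrix $O$, the pair $(O\beta_0,\ O\Sigma_0O'+\epsilon I)$ belongs to the class.

The return matrix is then $OR_0$ plus independent gaussian noise, where $R_0$ is generated by $(\beta_0,\Sigma_0)$. The conditional law of $OR_0$ depends only on

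$$
R_0'R_0=\frac\vartheta Tff'+\sum_l\tau_lW_l=\sum_l\tau_l\tilde W_l,\qquad
\tilde W_l=W_l+\frac{\tau_l\vartheta}{\bar\tau T}ff' .
$$

Here the $W_l$ are independent standard $T\times T$ Wishart matrices with $2T$ degrees of freedom. So the data can be simulated from the factors and the $\tilde W_l$. This division of a shift among summands is the device behind the convolution inequality of Stam (1959).

The density of $W_l$ is proportional to $\det(W)^{(T-1)/2}e^{-\mathrm{tr}W/2}$ on the positive definite cone and is zero elsewhere. For $T\ge6$ it is twice continuously differentiable with integrable derivatives, and its square root is continuously differentiable. The information for a shift in a symmetric direction $D$ is therefore

$$
\frac{T-1}2E\,\mathrm{tr}(W_l^{-1}DW_l^{-1}D)\le\frac{T-1}2\,\mathrm{tr}(D^2EW_l^{-2})\le\frac2T\|D\|^2 ,
$$

because $EW_l^{-2}=\frac{2T-1}{T(T-1)(T-3)}I$ (von Rosen, 1988). The derivative of $ff'$ is $f\iota'+\iota f'$, whose expected squared norm is at most $8T^2$. Summing over $l$ gives $\mathcal I\le16\vartheta^2/(T\bar\tau)\le128\vartheta^2/\omega^2$. □

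**Reduction to independent blocks.** Berbee's lemma (Rio, 2017, Chapter 5) couples a sequence of random vectors with independent vectors having the same marginal laws. Each vector differs from its copy with probability at most its absolute regularity coefficient with respect to its predecessors.

Applied to the blocks, the coupling fails with probability at most $(T/L)b(g+1)\to0$. All statistics other than $\bar F$ depend on the blocks alone. From now on we therefore take the blocks to be independent. This preserves ERRORS and MOMENTS. It also gives $\hat Q_j=n_j^{-1}\sum_{t\in T_j}x_tx_t'=Q+o_p(1)$, where $Q=Ex_tx_t'$ has eigenvalues in $[1/C,C]$.

**Lemma 2.** *There is $c_0\in(0,1]$, depending only on $K$, $k$ and $b(\cdot)$, with the following property. Let $n_j\ge1/c_0$. Let a subspace $\mathcal L\subset\mathbb R^N$ and a matrix $D$ be independent of the data in $T_j$, with $\dim\mathcal L+\mathrm{tr}(D'\Sigma D)\le3c_0n_j$. Then, with probability at least $1-16K^2L/n_j$,*

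$$
\|w\|_\Sigma\le\max\big\{\|y\|,\ 2\sqrt K\|w\|_{S_j}\big\}\quad\text{for all }y\text{ and all }w\in\mathcal L+Dy .
$$

**Proof.** Condition on $(\mathcal L,D)$. Write $n=n_j$ and $d=\dim\mathcal L+\mathrm{tr}(D'\Sigma D)$. Let $\mathcal W$ consist of the pairs $(w,a)$ with $\|w\|_\Sigma^2+\|a\|^2=1$ and $w\in\mathcal L+Dy$ for some $\|y\|\le1$. With $\zeta_t$ and $\psi$ as in the proof of Lemma 1, set

$$\Delta=\sup_{\mathcal W}\frac1n\sum_{t\in T_j}\{E\psi(\zeta_t)-\psi(\zeta_t)\}.$$

Let $U$ be a $\Sigma$-orthonormal basis of $\mathcal L$, and put $\tilde D=(I-UU'\Sigma)D$. Then $\mathrm{tr}(\tilde D'\Sigma\tilde D)\le\mathrm{tr}(D'\Sigma D)$. Each $w$ occurring in $\mathcal W$ equals $Uy_0+\tilde Dy$ with $\|y_0\|,\|y\|\le1$. For independent fair signs $\pi_t$ and any set of dates $\mathcal T$, ERRORS(ii) therefore gives

$$
E\sup_{\mathcal W}\sum_{t\in\mathcal T}\pi_t\zeta_t\le
E\Big\|\sum_{t\in\mathcal T}\pi_tU'\varepsilon_t\Big\|+E\Big\|\sum_{t\in\mathcal T}\pi_t\tilde D'\varepsilon_t\Big\|+E\Big\|\sum_{t\in\mathcal T}\pi_tx_t\Big\|
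\le C\sqrt{(d+1)|\mathcal T|}.
$$

Divide the dates of $T_j$ into residue classes modulo $\ell$. Within each class, replace the observations by independent copies using Berbee's lemma. Since $0\le\psi\le1$, this costs at most $b(\ell)$ in $E\Delta$. Apply symmetrization and the contraction inequality (Boucheron, Lugosi and Massart, 2013, Chapter 11) within each class, with $\psi$ being 2-Lipschitz. This gives

$$E\Delta\le b(\ell)+C\sqrt{\ell(d+1)/n}.$$

Choose $\ell$, and then $c_0$, so that the right side is at most $1/(2K)$.

Changing one block changes $\Delta$ by at most $L/n$. The Efron–Stein inequality gives $\mathrm{var}(\Delta)\le L/n$. So $\Delta\le3/(4K)$ with the stated probability. On that event, ERRORS(iii) yields $n^{-1}\sum_t\zeta_t^2\ge1/(4K)$ throughout $\mathcal W$.

Now let $w\in\mathcal L+Dy$ with $\|w\|_\Sigma>\|y\|$. For every $a$, rescaling $(w,a)$ into $\mathcal W$ gives $n^{-1}\sum_t(w'\varepsilon_t-a'x_t)^2\ge\|w\|_\Sigma^2/(4K)$. The minimum of the left side over $a$ is $\|w\|_{S_j}^2$. □

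The next lemma is the main step. Normalize $Z'\Sigma Z=I_p$, and put $B=Z'\beta$ and $J=TB'B$.

**Lemma 3.** *Under the conditions of Theorem 2, there is $R=O_p(1)$ such that, with probability approaching one,*

$$\Theta\preceq R\,(\varrho+\bar m/\theta)\,J .$$

**Proof.** If $\kappa=0$, then $\varrho=1$, and replacing $\kappa$ by $\sigma_N$ changes $\Theta$ by at most a factor of two. So assume $\kappa>0$. Below, $R\ge1$ denotes $O_p(1)$ variables that do not depend on the vectors quantified over. All statements hold with probability approaching one.

*Step 1: two uses of Lemma 2.* The column span of $(X,\hat\beta)$ is independent of $T_2$ and has dimension at most $c_0n_2+k$. Lemma 2 with $j=2$ and $D=0$ gives

$$
\|w\|_\Sigma\le2\sqrt K\|w\|_{S_2}\quad\text{for all }w\in\mathrm{span}(X,\hat\beta). \tag{5}
$$

Hence $X'S_2X$ is invertible and $\mathrm{tr}(W\Sigma)\le4K\bar m$. Direct calculation gives

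$$
WS_2W=W,\qquad HX=0,\qquad X'S_2H=0,\qquad H'S_2H=S_2H .
$$

Let $P$ project onto $\lfloor c_0m\rfloor$ leading eigenvectors of $\Sigma$, and define

$$\hat\kappa^2=\kappa^2+\frac{\mathrm{tr}\{(I-P)\Sigma S_2\}}{c_0m}.$$

Since $ES_2\preceq K\Sigma$, the trace has mean at most $Km\kappa_m^2$. Thus $\hat\kappa\le R\kappa$.

Apply Lemma 2 with $j=1$, $\mathcal L=\mathrm{span}(\beta,P)$ and $D=(I-P)S_2^{1/2}/\hat\kappa$. These are independent of $T_1$, with $\dim\mathcal L\le c_0m+k$ and $\mathrm{tr}(D'\Sigma D)\le c_0m$. Any $w\in\mathrm{span}(\beta)+S_2v$ lies in $\mathcal L+Dy$ with $y=\hat\kappa S_2^{1/2}v$. Moreover, $X'w=0$ implies $\|w\|_{S_1}=0$. Therefore, for all $v$,

$$
w\in\mathrm{span}(\beta)+S_2v\ \text{ and }\ X'w=0\quad\Longrightarrow\quad\|w\|_\Sigma\le R\kappa\|v\|_{S_2}. \tag{6}
$$

*Step 2: sampling errors.* The matrix $\hat\beta-\beta$ consists of the last $k$ columns of $(n_3^{-1}\sum_{t\in T_3}\varepsilon_tx_t')\hat Q_3^{-1}$. Let $M$ be a given matrix independent of $T_3$. By ERRORS(ii), independence of the blocks and Markov's inequality,

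$$
T\|M(\hat\beta-\beta)\|^2\le R\,\mathrm{tr}(M\Sigma M'). \tag{7}
$$

For a unit vector $c\in\mathbb R^k$, write

$$
f=\sqrt T\beta c,\quad e=\sqrt T(\hat\beta-\beta)c,\quad \hat f=f+e,\quad z=\Sigma_\kappa^{-1}f,\quad \hat z=\Sigma_\kappa^{-1}\hat f,
$$
$$
s=f'z=c'\Theta c,\qquad \nu=\|z\|_\Sigma^2\le\varrho s,\qquad \tau=f'Wf=\|Wf\|_{S_2}^2 .
$$

Apply (7) with $M=W^{1/2}$, with $M=\Sigma^{1/2}\Sigma_\kappa^{-1}$, and with $M'$ a $\Sigma$-orthonormal basis of $\mathrm{span}(W\beta,H'\beta)$. By (3), $d(\kappa)\le d(\kappa_m)\le2\bar m$. So, simultaneously for all $c$,

$$
e'We\le R\bar m,\qquad \|\hat z\|_\Sigma^2\le R(\nu+\bar m),\qquad |w'e|\le R\|w\|_\Sigma\ \text{ for }w\in\{Wf,H'f\}. \tag{8}
$$

The column span of $\Sigma_\kappa^{-1}(\beta,\hat\beta)$ is independent of $T_2$. A $\Sigma$-orthonormal basis $U$ of it satisfies $E\,\mathrm{tr}(U'S_2U)\le2kK$. Hence, for all $c$,

$$
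\|z\|_{S_2}\le R\|z\|_\Sigma,\qquad\|\hat z\|_{S_2}\le R\|\hat z\|_\Sigma. \tag{9}
$$

*Step 3: the portfolio $W\hat f$.* By (5) and (8),

$$
f'W\hat f\ge\tau-R\sqrt\tau,\qquad \|W\hat f\|_\Sigma^2\le4K\hat f'W\hat f\le R(\tau+\bar m). \tag{10}
$$

*Step 4: the portfolio $H\hat f$.* The vector $h=H'f=f-S_2Wf$ satisfies $X'h=0$. So (6) gives $\|h\|_\Sigma\le R\kappa\sqrt\tau$. Since $\hat f=\kappa z+\Sigma z+e$,

$$f'H\hat f=\kappa\{s-(Wf)'S_2z\}+h'\Sigma z+h'e .$$

By (8) and (9), we have $|(Wf)'S_2z|\le R\sqrt{\tau\nu}$, $|h'\Sigma z|\le R\kappa\sqrt{\tau\nu}$ and $|h'e|\le R\kappa\sqrt\tau$.

Next put $v=H\hat f$. Then $X'S_2v=0$, so (6) gives $\|S_2v\|_\Sigma\le R\kappa\|v\|_{S_2}$. Using $\hat f=\kappa\hat z+\Sigma\hat z$ and (9),

$$
\|v\|_{S_2}^2=\hat f'S_2v=\kappa\hat z'S_2v+\hat z'\Sigma S_2v\le R\kappa\|\hat z\|_\Sigma\|v\|_{S_2}.
$$

Also $v\in\mathrm{span}(X,\hat\beta)$, so (5) applies to it. With (8), these bounds give

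$$
f'H\hat f\ge\kappa\big\{s-R\sqrt{\tau(\nu+1)}\big\},\qquad \|H\hat f\|_\Sigma^2\le R\kappa^2(\nu+\bar m). \tag{11}
$$

*Step 5: one of the two portfolios works.* Fix a single $R$ for (10) and (11). We have $c'Jc=\|Z'f\|^2\ge(f'w)^2/\|w\|_\Sigma^2$ for every nonzero $w\in\mathrm{span}(Z)$. This span contains $W\hat f$ and $H\hat f$.

If $R\sqrt{\tau(\nu+1)}\le s/2$, then (11) gives $c'Jc\ge s^2/\{4R(\nu+\bar m)\}$.

Otherwise $\tau>s^2/\{4R^2(\nu+1)\}\ge s/(8R^2)$, because $\nu\le s$ and $s\ge\theta\ge1$. Since $\theta\to\infty$, this implies $\tau\ge4R^2$ with probability approaching one. Then (10) gives

$$
\frac1{c'Jc}\le4R\Big(\frac1\tau+\frac{\bar m}{\tau^2}\Big)\le\frac{16R^3(\nu+1)+256R^5\bar m}{s^2}.
$$

In both cases, after enlarging $R$,

$$c'Jc\ge\frac{s^2}{R(\varrho s+\bar m)}\ge\frac{c'\Theta c}{R(\varrho+\bar m/\theta)}.\qquad\square$$

**Proof of Theorem 2.** By Lemma 3 and (4), $\mathrm{mineig}(J)\ge\theta^2/\{R(\theta+\bar m)\}$ tends to infinity in probability.

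Put $u_t=Z'\varepsilon_t$. The matrix $Z$ is independent of $T_4$, so ERRORS(ii) gives

$$
(\hat a,\hat B)=(B\phi,B)+\hat\Pi,\qquad \hat\Pi=\Big(\frac1{n_4}\sum_{t\in T_4}u_tx_t'\Big)\hat Q_4^{-1}=O_p(T^{-1/2}).
$$

It also gives $\hat\Psi=O_p(1)$. Lemma 2 with $j=4$, $\mathcal L=\mathrm{span}(Z)$ and $D=0$ gives $\hat\Psi^{-1}=O_p(1)$.

The matrix $U=\sqrt TBJ^{-1/2}$ has orthonormal columns, and $\hat U=\sqrt T\hat BJ^{-1/2}=U+o_p(1)$. Therefore

$$
\hat G=\sqrt TJ^{-1/2}\hat\Lambda,\qquad \hat\Lambda=(\hat U'\hat\Psi^{-1}\hat U)^{-1}\hat U'\hat\Psi^{-1}=O_p(1). \tag{12}
$$

Since $\hat G\hat B=I$, we have $\hat\phi-\phi=\hat G(\hat a-\hat B\phi)=\hat G\hat\Pi(1,-\phi')'$. Thus $J^{1/2}(\hat\phi-\phi)=O_p(1)$. As $\hat\lambda-\tilde\lambda=\hat\phi-\phi$, Lemma 3 gives the first claim. The second follows from $\tilde\lambda-\lambda=O_p(T^{-1/2})$. □

**Proof of Corollaries 1 and 3.** In both cases $\sigma_j\le K$ for $j>c_0m$ once $T$ is large. So we may take $\kappa=K\sqrt{N/\bar m}$, which lies in $[K,K\sqrt N]$. From $\Sigma_\kappa\preceq\mu\mu'+2\kappa I$ we obtain

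$$\Theta\succeq\frac{T\beta'(I-P_\mu)\beta}{2\kappa},\qquad \frac\theta{\sqrt{\bar m}}\ge\frac{\vartheta}{2K\sqrt N},$$

with $\vartheta$ as in Corollary 3.

For Corollary 3, Theorem 2 gives $\|\hat\lambda-\lambda\|^2=O_p(1/T+\kappa/\vartheta+N/\vartheta^2)$. The claim follows from $\kappa\le C(1+\sqrt{N/T})$ and $2\sqrt{N/T}/\vartheta\le1/T+N/\vartheta^2$.

For Corollary 1, condition (2) gives $\beta'(I-P_\mu)\beta\succeq\beta'\beta/C$ and $\vartheta\ge N/C$. So (4) holds, $\Theta\succeq T\beta'\beta/(C\kappa)$, and $\bar m/\theta\le C\bar m\kappa/N\le C/\kappa$.

Each $\sigma_j$ is either at most $K$ or at least $N/C$. Hence $\sigma_j/(\sigma_j+\kappa)^2\le C/\kappa^2$, which gives $\varrho\le C/\kappa$. Theorem 2 now yields $T\|\beta(\hat\lambda-\tilde\lambda)\|^2=O_p(1)$. By (2), this is the claim. □

**Proof of Corollary 2.** Decreasing $q$ preserves the inequality for $\beta$. So assume $q\le c_0m$ and $q\asymp\min\{N,T\}\asymp\bar m$. Take $\kappa=KN/q$. Then $\sigma_{q+1}\le\kappa$ and $\kappa_m^2\le\sigma_{q+1}\mathrm{tr}(\Sigma)/m\le\kappa^2$. Also $\Sigma_\kappa^{-1}\succeq(I-P_q)/(2\kappa)$, so $\theta\ge q/(2K^2)$. Apply Theorem 2 with $\varrho\le1$. □

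**Proof of Theorem 3.** Condition on the first three sub-samples, and write $n=n_4$. All bounds below are uniform over $Z$ with $Z'\Sigma Z=I_p$, and $p$ takes finitely many values. We may therefore treat $Z$ as a nonrandom sequence with $p$ fixed. In part (a), Lemma 3 lets us also assume that $\mathrm{mineig}(J)\to\infty$.

*Step 1: the scores.* Let $\gamma=Q^{-1}(1,-\phi')'$. Then $x_t'\gamma=1-(F_t-EF_t)'\Sigma_F^{-1}\lambda$ and $1/C\le\|\gamma\|\le C$. Define

$$
y_{\mathcal B}=\frac1{\sqrt n}\sum_{t\in\mathcal B}\begin{pmatrix}F_t-EF_t\\u_tx_t'\gamma\end{pmatrix},\qquad
y=\sum_{\mathcal B\subset T_4}y_{\mathcal B},\qquad\Omega=\mathrm{var}(y).
$$

A linear form in $y_{\mathcal B}$ with coefficients $(a_1,a_2)$ equals $\sqrt{L/n}\,(a_1',\|a_2\|\gamma')Y_{\mathcal B}(w)$, where $w=Za_2/\|a_2\|$ (any $w$ of unit $\Sigma$-norm if $a_2=0$). By MOMENTS, $\Omega$ has eigenvalues in $[1/C,C]$ and

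$$\sum_{\mathcal B}E\|y_{\mathcal B}\|^{2+\delta}\le C(L/n)^{\delta/2}\to0 .$$

Lyapunov's theorem and the weak law of large numbers for independent arrays give

$$\Omega^{-1/2}y\Rightarrow N(0,I),\qquad\sum_{\mathcal B}y_{\mathcal B}y_{\mathcal B}'=\Omega+o_p(1).$$

Moreover, $\hat a-\hat B\phi=\hat\Pi(1,-\phi')'$ implies

$$
y^*=\sqrt n\begin{pmatrix}\bar F_4-EF_t\\ \hat a-\hat B\phi\end{pmatrix}=y+o_p(1).
$$

Let $l=\lambda+o_p(1)$. Then $1-(F_t-\bar F_4)'\hat\Sigma_F^{-1}l=x_t'\hat\gamma$ with $\hat\gamma=\gamma+o_p(1)$. Since $\hat u_t=u_t-\hat\Pi x_t$, the two components of $\sqrt n\{\hat y_{\mathcal B}(l)-y_{\mathcal B}\}$ are

$$
L(EF_t-\bar F_4)\qquad\text{and}\qquad\sum_{t\in\mathcal B}u_tx_t'(\hat\gamma-\gamma)-\hat\Pi\sum_{t\in\mathcal B}x_tx_t'\hat\gamma .
$$

Hence $\sum_{\mathcal B}\|\hat y_{\mathcal B}(l)-y_{\mathcal B}\|^2=O_p(L/n)+o_p(1)$, and $\hat\Omega(l)=\Omega+o_p(1)$.

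*Step 2: studentization.* Suppose that $\hat D=D(I+o_p(1))$, where $D$ is nonrandom and has full row rank, with no bound on its singular values. Put $V=D\Omega D'$. The matrix $V^{-1/2}D\Omega^{1/2}$ has orthonormal rows, so $V^{-1/2}D$ is bounded. By Step 1,

$$
V^{-1/2}\hat Dy^*\Rightarrow N(0,I),\qquad V^{-1/2}\hat D\hat\Omega(l)\hat D'V^{-1/2}\to^pI. \tag{13}
$$

The corresponding Wald statistic is thus asymptotically chi-squared. In the scalar case the $t$-ratio is asymptotically standard normal.

*Step 3: part (b).* We have $\sqrt n\,\hat e(\lambda)=(\hat B,I)y^*$ and

$$(\hat B,I)=(B,I)\begin{pmatrix}I&0\\ \hat B-B&I\end{pmatrix}.$$

Apply (13) with $D=(B,I)$ and $l=\lambda$.

*Step 4: part (a).* Let $\Psi=n^{-1}\sum_{t\in T_4}Eu_tu_t'$. By ERRORS, its eigenvalues lie in $[1/K,K]$. The block averages of $u_tu_t'$ are independent and bounded in $L^{1+\delta/2}$. Therefore $\hat\Psi=n^{-1}\sum_tu_tu_t'-\hat\Pi\hat Q_4\hat\Pi'=\Psi+o_p(1)$.

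Thus $\hat\Lambda=\Lambda+o_p(1)$ in (12), where $\Lambda=(U'\Psi^{-1}U)^{-1}U'\Psi^{-1}$. Put $G=\sqrt TJ^{-1/2}\Lambda$. Because $\Lambda U=I$,

$$\hat G=G\{I+U(\hat\Lambda-\Lambda)\}=G(I+o_p(1)).$$

Finally, $\sqrt n(\hat\lambda^\circ-\lambda)=(I,\hat G)y^*$ and $\sqrt n(\hat\lambda-\tilde\lambda)=(0,\hat G)y^*$. Apply (13) with $D=A(I,G)$ and with $D=A(0,G)$, taking $l=\hat\lambda$, which is consistent by Theorem 2. □
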